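\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ccE}{\check{\mathcal{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\mvfe}{\mathrm{mVFE}}
\newcommand{\dl}{\ell^{\triangle}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hsm}{\widehat{m}}
\newcommand{\esavp}{\widehat{Q}^{\mathrm{ESA}}}
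\newcommand{\esapst}{\widehat{\Pi}^{\mathrm{ESA}}}
\newcommand{\esaeb}{\check{Q}^{\mathrm{ESA}}}
\newcommand{\brho}{\bar{\rho}}

\title{Premature stopping is harmless: A short proof of oracle contraction for early-stopped aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early-stopped aggregation (ESA) fits variational posteriors along a ladder of models, halts when the free energy first goes up, and averages the fits with exponential weights. Ohn, Fan, Jun and Lin showed that the average contracts at an oracle rate. Their proof rules out a premature stop, analyzes an exact posterior built on a data-dependent mixture prior, and transfers the result to the variational approximation.

We prove the same theorem without any of these three steps. If the search stops prematurely, then the inequality that triggered the stop forces the current free energy down to the noise level. This deterministic fact and two standard moment bounds make up the proof. The conclusion is a finite-sample oracle inequality, and it does not require a premature stop to have vanishing probability. The argument also covers the exact posterior and variational empirical Bayes.

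\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 62C10; secondary 62G20.

\noindent
\textbf{Keywords and phrases:} Early stopping, Model aggregation, Oracle inequality, Posterior contraction rates, Variational Bayes.
\end{abstract}

\section{Introduction}

\subsection{Motivation and background}

The model size that best balances bias and variance depends on the unknown distribution of the data. A common response is to fit models of many sizes and let the data weight them. Exponential weighting \citep{leung2006,catoni2007} and hierarchical priors \citep{ghosal2008} are two well-studied ways of doing so.

In variational Bayes, the free energy provides the score by which models are compared. Risk bounds for a single model were derived from PAC-Bayes inequalities by \citet{alquier2016} and \citet{alquier2020}, among others. \citet{cherief2019} treated selection by the free energy, and \citet{ohn2024} treated aggregation. Both procedures fit every candidate model.

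Recently, \citet{ohn2026} introduced \emph{early-stopped aggregation (ESA)}, which fits the models in order and quits at the first increase of the free energy. Their main result, Theorem~3.3, says that the aggregate of the visited models contracts at the rate $\cE_n^*+\log M_n$. Here $\cE_n^*$ is the excess risk of a near-optimal model and $M_n$ is the number of candidates. The proof has three stages. A \emph{not-too-early-stopping} theorem shows that the near-optimal model is visited with high probability. The exact posterior under a mixture of the visited priors is then shown to contract. Finally, its Kullback--Leibler (KL) divergence to the variational aggregate is bounded, and a change of measure transfers the rate.

The same paper contains a shorter route. Its Theorem~A.3, on the posterior mean, is proved by a PAC-Bayes argument that bypasses the exact posterior and can be adapted to give contraction. That argument still needs the not-too-early-stopping theorem, the data-dependent mixture prior and a KL inequality for mixtures. In later work on factor analysis, \citet[Appendix~B.7]{fan2026} follow the same strategy to rule out a premature stop. These are the closest arguments known to us.

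\subsection{Our contributions}

\paragraph{A direct proof of oracle contraction}
We show that a premature stop does not have to be ruled out. Let $F_k$ be the centered free energy of model $k$ and $\cE_k$ its excess risk. There are constants $\kappa,b$ and a single noise variable $D$, with mean at most $\log(4M_n)$, such that
\[
 \cE_k\le F_k+D\le\kappa\cE_k+bD\quad\text{for all }k.
\]
Before the near-optimal model is reached, $\cE_k$ drops at each step by a factor of at least $1+\tau>\kappa$. If $F_k$ rises at such a step, the display forces $F_k\lesssim D$. So the search either visits the near-optimal model or ends at a model whose free energy is at the noise level. One application of Jensen's inequality bounds the risk of the aggregate by $D$ plus the smallest visited free energy, and this finishes the proof.

\paragraph{A stronger conclusion under fewer conditions}
We obtain a finite-sample inequality with explicit constants and an exponential tail. It holds for every threshold $\tau$ allowed by the original proof, and it dispenses with the hypothesis that the bound on the probability of a premature stop tends to zero. Short additions recover Theorems~3.1, 3.2, 3.4, 4.1 and~4.2 of \citet{ohn2026}. None of them is used for the main theorem.

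\paragraph{Ideas taken from earlier work}
Our moment bounds are known, and we prove them in full. One is the basic PAC-Bayes inequality \citep[Lemma~2.1]{zhang2006}. The other appears in the proof of Theorem~3.1 of \citet{ohn2026}, which also compares a lower bound at model $k-1$ with an upper bound at model $k$. There the comparison bounds the probability of a premature stop, whereas here it bounds the risk after one. Reading an error bound off a stopping condition is familiar from the discrepancy principle; see, for instance, \citet[Proposition~2.1]{blanchard2018}. Comparing exponential weights with a single candidate is standard \citep{leung2006}, as is passing from average risk to contraction by Markov's inequality \citep[Appendix~A]{cherief2019}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and recalls the procedure. Section~\ref{sec:vb} states the results for variational Bayes, Section~\ref{sec:eb} treats empirical Bayes, and Section~\ref{sec:conclusion} concludes. The main theorem is proved in Appendices~\ref{app:lemmas} and~\ref{app:main}. The remaining appendices prove the companion results.

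\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[M]=\{1,\dots,M\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$, $x_+=x\vee0$ and $\inf\emptyset=\infty$. The integral of $f$ against a distribution $Q$ on the parameter space is $Qf$. The symbols $\Prob$ and $\E$ refer to the true law of the sample. If $Q$ has density $q$ with respect to $\Pi$, then $\kl(Q,\Pi)=Q\log q$ and $\mathcal D_{1+\rho}(Q,\Pi)=\rho^{-1}\log\Pi q^{1+\rho}$ for $\rho>0$. Otherwise both divergences are infinite.

\subsection{Setup}

The setting is that of \citet{ohn2026}. There are models $\Theta_1,\dots,\Theta_M$ with union $\Theta$; their nestedness will play no role. The sample determines a loss $\ell(\theta)\ge0$ for each $\theta\in\Theta$ and a loss $\ell^\star\ge0$ for the true distribution. The excess loss and the excess risk are the real-valued functions
\[
 \dl(\theta):=\ell(\theta)-\ell^\star,\qquad \cL(\theta):=\E\,\dl(\theta).
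\]
As usual, all functions are jointly measurable and the minimizers below exist and are measurable. The models, losses, priors and variational families may depend on the sample size $n$. We display $n$ only in asymptotic statements, where the assumptions are required for all large $n$ with constants free of $n$.

\subsection{Related statistical methodologies}

\subsubsection{Generalized variational Bayes}

Model $k$ carries a prior $\Pi_k$ and a family $\cQ_k$ of distributions on $\Theta_k$. For a learning rate $\lambda>0$, its minimized variational free energy is
\[
 \mvfe(k):=\min_{Q\in\cQ_k}\{\lambda Q\ell+\kl(Q,\Pi_k)\},
\]
and its variational posterior $\hQ_k$ is a minimizer.

\subsubsection{Early-stopped aggregation}

The stopping index and the ESA variational posterior are
\begin{gather}
 \hsm:=\inf\{k\in[M]\setminus\{1\}:\mvfe(k-1)<\mvfe(k)\}\wedge M,\label{eq:stop}\\
 \esavp:=\sum_{k\le\hsm}\omega_k\hQ_k,\qquad
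 \omega_k:=\frac{e^{-\mvfe(k)}}{\sum_{j\le\hsm}e^{-\mvfe(j)}}.\label{eq:esa}
\end{gather}
The exact counterpart $\esapst$ is the distribution proportional to $e^{-\lambda\ell(\theta)}\sum_{k\le\hsm}\Pi_k(d\theta)$.

\section{Early-stopped aggregation for variational Bayes}\label{sec:vb}

\subsection{Assumptions}

We use Assumptions A and B of \citet{ohn2026} unchanged.

\begin{assumption}\label{as:loss}
For some constants $\xi_1,\xi_2,\xi_3>0$ and all $\theta\in\Theta$,
\[
 \E e^{-\lambda\dl(\theta)}\le e^{-\xi_1\cL(\theta)},\qquad
 \E e^{\lambda\xi_2\dl(\theta)}\le e^{\xi_3\cL(\theta)}.
\]
\end{assumption}

The \emph{excess risk of model $k$} is $\cE_k:=-\log\Pi_ke^{-\xi_1\cL}$.

\begin{assumption}\label{as:family}
For some constant $\xi_4>0$, each $\cQ_k$ contains a nonrandom $Q_k^*$ with
\[
 \log Q_k^*e^{\xi_3\cL}\le\xi_4\cE_k,\qquad \kl(Q_k^*,\Pi_k)\le\xi_4\cE_k.
\]
\end{assumption}

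The last inequality implies $\cE_k\ge0$. Put $b:=1+1/\xi_2$ and $\kappa:=b\xi_4$, fix any constant $\tau>0$ with $1+\tau>\kappa$, and let
\[
 c:=\frac{b(1+\tau)}{1+\tau-\kappa}\ge b.
\]
For example, $\tau=2\kappa$ gives $c\le2b$. The near-optimal index $k^\dag$ and the oracle rate $\cE^*$ are defined by
\begin{equation}\label{eq:oracle}
\begin{gathered}
 k^\dag:=\inf\{k\in[M-1]:\cE_k\le(1+\tau)\cE_{k+1}\}\wedge M,\\
 \bar k:=(k^\dag+1)\wedge M,\qquad \cE^*:=\min_{k\le\bar k}\cE_k.
\end{gathered}
\end{equation}
Let $k^*\le\bar k$ attain this minimum. We call a stop \emph{premature} if $\hsm<\bar k$. By the definition of $k^\dag$,
\begin{equation}\label{eq:drop}
 \cE_{k-1}>(1+\tau)\cE_k\qquad\text{for }2\le k\le k^\dag.
\end{equation}

\begin{remark}[Agreement with the original definitions]
\citet[Appendix~B.3]{ohn2026} choose their threshold $\tau_*$ so that $1+\tau_*>C'>\kappa$ for an auxiliary constant $C'$. Our range of $\tau$ contains every such choice. They write $k^\dag+1$ where we write $\bar k$. The truncation matters only when $k^\dag=M$, in which case model $k^\dag+1$ does not exist.
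\end{remark}

\subsection{Oracle contraction rates}

\begin{theorem}[Oracle inequality for the ESA variational posterior]\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:family}, there is a random variable $D\ge0$ with $\E e^D\le4M$ such that, almost surely,
\begin{equation}\label{eq:main}
 \xi_1\esavp\cL_+\le\kappa\cE^*+cD.
\end{equation}
Consequently, for every $t>0$,
\begin{equation}\label{eq:tail}
 \E\big[\esavp(\cL\ge t)\big]\le\frac{\kappa\cE^*+c\log(4M)}{\xi_1t}.
\end{equation}
\end{theorem}

Case (ii) of the next corollary is Theorem~3.3 of \citet{ohn2026}. Case (i) shows that its hypothesis on $\eta_n$ can be dropped as soon as there are two models.

\begin{corollary}[Contraction rate of the ESA variational posterior]\label{cor:main}
Let Assumptions~\ref{as:loss} and~\ref{as:family} hold. Suppose that either \textup{(i)} $M_n\ge2$ for all large $n$, or \textup{(ii)} $\eta_n:=k_n^\dag\exp(-C\cE_{n,k_n^\dag})\to0$ for some constant $C>0$. Then, whenever $A_n\to\infty$,
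\[
 \E\Big[\esavp_n\big(\cL_n(\theta)\ge A_n(\cE_n^*+\log M_n)\big)\Big]\to0.
\]
\end{corollary}

\begin{proof}
Let $s_n:=\cE_n^*+\log M_n$. If $M_n\ge2$ then $s_n\ge\log2$, and if $M_n=1$ then $s_n=C^{-1}\log(1/\eta_n)$. Under either hypothesis, $s_n\ge\log2$ eventually, and then $\log(4M_n)\le3s_n$. By \eqref{eq:tail}, the expectation is at most $(\kappa+3c)/(\xi_1A_n)$.
\end{proof}

The next example shows that Corollary~\ref{cor:main} covers situations in which premature stops persist as $n\to\infty$.

\begin{example}
Observe $X\sim N(0,1/n)$, and take $\ell(\theta)=n(X-\theta)^2$, $\ell^\star=nX^2$ and $\lambda=1/4$. For $M\ge3$, let $\Pi_k$ be the point mass at $3^{M-k}/\sqrt n$ and let $\cQ_k=\{\Pi_k\}$. Here $\cL(\theta)=n\theta^2$ and $\E e^{s\dl}=e^{(s+2s^2)\cL}$, so the assumptions hold with $(\xi_1,\xi_2,\xi_3,\xi_4)=(1/8,1,3/8,3)$. Thus $\kappa=6$ and $\cE_k=9^{M-k}/8$. For $\tau=7$ we get $\bar k=M$ and $\cE^*=1/8$. The stop is premature whenever $\sqrt nX>6$, an event whose probability is positive and does not depend on $n$.
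\end{example}

The exact posterior obeys the same bound, which gives Theorem~3.2 of \citet{ohn2026}.

\begin{theorem}[Exact posterior with early stopping]\label{thm:exact}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true with $\esapst$ in place of $\esavp$.
\end{theorem}

\subsection{Not-too-early-stopped and not-too-late-stopped properties}

The location of $\hsm$ is no longer needed for contraction, but it determines the computational cost. The following bounds give Theorems~3.1 and~3.4 of \citet{ohn2026}, with $\tau_*=\nu_*=\tau$ in their notation.

\begin{theorem}[Location of the stopping index]\label{thm:index}
Let $C_0:=(1+\tau-\kappa)/b$ and $k^\circ:=\max\{k\in[M]:\cE_k\le(1+\tau)\cE^*\}$. Under Assumptions~\ref{as:loss} and~\ref{as:family},
\[
 \Prob(\hsm<\bar k)\le k^\dag\exp(-C_0\cE_{k^\dag}),\qquad
 \Prob(\hsm>k^\circ+1)\le\exp(-C_0\cE^*).
\]
\end{theorem}

\section{Early-stopped aggregation for variational empirical Bayes}\label{sec:eb}

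\subsection{Procedure and assumptions}

Now model $k$ has a family of priors $\{\Pi_{k,\psi}:\psi\in\Psi_k\}$ and a penalty $\Upsilon_k\ge0$ on $\Psi_k$. Fix a constant $\rho>0$ and let $\brho:=(1+\rho)/\rho$. The pair $(\check Q_k,\check\psi_k)$ minimizes
\[
 V_k(Q,\psi)+\Upsilon_k(\psi),\qquad\text{where }V_k(Q,\psi):=(\lambda/\brho)Q\ell+\kl(Q,\Pi_{k,\psi}),
\]
over $\cQ_k\times\Psi_k$. Define $\check m$ and $\esaeb$ by \eqref{eq:stop} and \eqref{eq:esa}, with $V_k(\check Q_k,\check\psi_k)$ and $\check Q_k$ in place of $\mvfe(k)$ and $\hQ_k$. The excess risk of model $k$ becomes
\[
 \ccE_k:=\inf_{\psi\in\Psi_k}\big\{-\log\Pi_{k,\psi}e^{-\xi_1\cL}\big\}.
\]
The conditions below are those of \citet[Section~4]{ohn2026}.

\begin{assumption}\label{as:cover}
For each $k$ there are $r_k>0$ and a finite set $\Psi_k^\bullet\subset\Psi_k$ with $\log|\Psi_k^\bullet|+\rho r_k\le\ccE_k/(2\brho)$, such that every $\psi\in\Psi_k$ satisfies $\mathcal D_{1+\rho}(\Pi_{k,\psi},\Pi_{k,\psi^\bullet})\le r_k$ for some $\psi^\bullet\in\Psi_k^\bullet$.
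\end{assumption}

\begin{assumption}\label{as:eb}
For some constant $\xi_5>0$ and each $k$, there are nonrandom $Q_k^*\in\cQ_k$ and $\psi_k^*\in\Psi_k$ for which $\log Q_k^*e^{\xi_3\cL}$, $\kl(Q_k^*,\Pi_{k,\psi_k^*})$ and $\Upsilon_k(\psi_k^*)$ are all at most $\xi_5\ccE_k$.
\end{assumption}

\subsection{Oracle contraction rates}

Let $\check\kappa:=2\xi_5(2\brho+1/\xi_2)$, fix a constant $\tau>0$ with $1+\tau>\check\kappa$, and let $\check c:=b(1+\tau)/(1+\tau-\check\kappa)$. In this section $k^\dag$, $\bar k$ and $\ccE^*$ are computed from $(\ccE_k)$ by \eqref{eq:oracle}. The next result contains Theorems~4.1 and~4.2 of \citet{ohn2026}.

\begin{theorem}[Oracle inequality under empirical Bayes]\label{thm:eb}
Under Assumptions~\ref{as:loss}, \ref{as:cover} and~\ref{as:eb}, there is a random variable $D\ge0$ with $\E e^D\le4M$ such that, almost surely,
\[
 \xi_1\esaeb\cL_+\le\check\kappa\ccE^*+2\brho\check cD.
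\]
Hence Corollary~\ref{cor:main} holds under these assumptions with $\esaeb$ and $\ccE$ in place of $\esavp$ and $\cE$. Moreover, $\Prob(\check m<\bar k)\le k^\dag\exp\{-(1+\tau-\check\kappa)\ccE_{k^\dag}/(2\brho b)\}$.
\end{theorem}

\section{Conclusion and future work}\label{sec:conclusion}

Oracle contraction of ESA does not depend on reaching the near-optimal model. It suffices that some visited model has a small free energy, and a premature stop guarantees this. Our benchmark is that of \citet{ohn2026}, namely the risk at the end of the initial steep descent of $\cE_k$. On a ladder that descends slowly it can be much larger than $\min_{k\le M}\cE_k$, and we do not settle their question of when ESA matches full aggregation. We have also not treated their frequentist procedures. Since Lemma~\ref{lem:stop} is deterministic, it can be applied to any criterion for which a two-sided bound of the form \eqref{eq:sandwich} is available.

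\appendix

\section{Proofs for Section~\ref{sec:vb}}

Define the centered free energy
\[
 F_k:=\mvfe(k)-\lambda\ell^\star=\lambda\hQ_k\dl+\kl(\hQ_k,\Pi_k).
\]
Replacing $\mvfe(k)$ by $F_k$ changes neither $\hsm$ nor the weights $\omega_k$.

\subsection{Lemmas}\label{app:lemmas}

\begin{lemma}[Moment bounds]\label{lem:moment}
Under Assumptions~\ref{as:loss} and~\ref{as:family}, for each $k$ and each nonrandom function $g\ge0$,
\[
 \E e^{\xi_2(F_k-\kappa\cE_k)}\le1,\qquad
 \E e^{\hQ_kg-F_k}\le\Pi_ke^{g-\xi_1\cL}.
\]
\end{lemma}

\begin{proof}
Since $\hQ_k$ is a minimizer, $F_k\le\lambda Q_k^*\dl+\xi_4\cE_k$. Jensen's inequality, Tonelli's theorem and the two assumptions give
\[
 \E e^{\xi_2F_k}
 \le e^{\xi_2\xi_4\cE_k}\,Q_k^*\E e^{\lambda\xi_2\dl}
 \le e^{\xi_2\xi_4\cE_k}\,Q_k^*e^{\xi_3\cL}
 \le e^{(\xi_2+1)\xi_4\cE_k}=e^{\xi_2\kappa\cE_k}.
\]
In particular $F_k$ is almost surely finite, so $\hQ_k$ has a density $q$ with respect to $\Pi_k$. By Jensen's inequality,
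\begin{equation}\label{eq:jensen}
 e^{\hQ_kg-F_k}=\exp\big\{\hQ_k(g-\lambda\dl-\log q)\big\}
 \le\hQ_k\big(e^{g-\lambda\dl}/q\big)\le\Pi_ke^{g-\lambda\dl}.
\end{equation}
By Assumption~\ref{as:loss}, the right side has mean at most $\Pi_ke^{g-\xi_1\cL}$.
\end{proof}

\begin{lemma}[A premature stop is harmless]\label{lem:stop}
Fix a sample and a number $D\ge0$ such that
\begin{equation}\label{eq:sandwich}
 \cE_k\le F_k+D\le\kappa\cE_k+bD\qquad\text{for all }k\in[M].
\end{equation}
Then $D+\min_{k\le\hsm}F_k\le\kappa\cE^*+cD$.
\end{lemma}

\begin{proof}
If $\hsm\ge\bar k$, apply the upper bound in \eqref{eq:sandwich} at $k^*$. Otherwise $m:=\hsm$ satisfies $m\le k^\dag$ and $m<M$. The stop was then triggered by an increase, so $m\ge2$ and $F_{m-1}<F_m$. By \eqref{eq:drop} and \eqref{eq:sandwich},
\[
 (1+\tau)\cE_m<\cE_{m-1}\le F_{m-1}+D<F_m+D.
\]
The upper bound in \eqref{eq:sandwich} now gives $F_m+D\le\frac{\kappa}{1+\tau}(F_m+D)+bD$, that is, $F_m+D\le cD$.
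\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $g_k:=(\xi_1\cL)\vee\cE_k$ and $R_k:=\hQ_kg_k$. Then $R_k$ is at least both $\cE_k$ and $\xi_1\hQ_k\cL_+$. Define
\begin{equation}\label{eq:D}
 D:=\log\Big(1+\sum_{k=1}^Me^{R_k-F_k}+\sum_{k=1}^Me^{\xi_2(F_k-\kappa\cE_k)}\Big).
\end{equation}
Since $\Pi_ke^{g_k-\xi_1\cL}\le1+e^{\cE_k}\Pi_ke^{-\xi_1\cL}=2$, Lemma~\ref{lem:moment} gives $\E e^D\le1+3M\le4M$. Each summand in \eqref{eq:D} is at most $e^D$. Thus $\cE_k\le R_k\le F_k+D$ and $F_k\le\kappa\cE_k+D/\xi_2$, so \eqref{eq:sandwich} holds. By Jensen's inequality,
\[
 \exp\big(\xi_1\esavp\cL_+\big)
 \le\sum_{k\le\hsm}\omega_ke^{R_k}
 =\frac{\sum_{k\le\hsm}e^{R_k-F_k}}{\sum_{k\le\hsm}e^{-F_k}}
 \le\exp\Big(D+\min_{k\le\hsm}F_k\Big),
\]
and Lemma~\ref{lem:stop} yields \eqref{eq:main}. Finally, \eqref{eq:tail} follows from $\esavp(\cL\ge t)\le t^{-1}\esavp\cL_+$ and $\E D\le\log\E e^D$.
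\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
In \eqref{eq:D}, replace $e^{R_k-F_k}$ by $\Pi_ke^{g_k-\lambda\dl}$. By \eqref{eq:jensen} this does not decrease the term, and its mean is still at most $2$. So the new $D$ satisfies $\E e^D\le4M$ and \eqref{eq:sandwich}. Using \eqref{eq:jensen} with $g=0$ in the denominator,
\[
 \exp\big(\xi_1\esapst\cL_+\big)\le\esapst e^{\xi_1\cL_+}
 \le\frac{\sum_{k\le\hsm}\Pi_ke^{g_k-\lambda\dl}}{\sum_{k\le\hsm}\Pi_ke^{-\lambda\dl}}
 \le\exp\Big(D+\min_{k\le\hsm}F_k\Big).
\]
Lemma~\ref{lem:stop} gives \eqref{eq:main} for $\esapst$, and the other claims follow from it as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}\label{app:index}

\begin{proof}
Lemma~\ref{lem:moment} with $g=0$ gives $\E e^{-F_j}\le e^{-\cE_j}$. Since $1/(b\xi_2)+1/b=1$, Markov's and H\"older's inequalities show that, for any $j,k\in[M]$,
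\begin{equation}\label{eq:pair}
 \Prob(F_j\le F_k)\le\E e^{(F_k-F_j)/b}
 \le\big(\E e^{\xi_2F_k}\big)^{1/(b\xi_2)}\big(\E e^{-F_j}\big)^{1/b}
 \le e^{(\kappa\cE_k-\cE_j)/b}.
\end{equation}
If $\hsm<\bar k$, then $F_{k-1}<F_k$ for some $2\le k\le k^\dag$. By \eqref{eq:pair} and \eqref{eq:drop}, each of these events has probability at most $\exp(-C_0\cE_k)\le\exp(-C_0\cE_{k^\dag})$. Summing gives the first bound.

For the second we may assume $k^\circ<M$. If $\hsm>k^\circ+1$, then $F_1\ge\dots\ge F_{k^\circ+1}$. As $k^*\le k^\circ$, this implies $F_{k^\circ+1}\le F_{k^*}$. Now apply \eqref{eq:pair} and $\cE_{k^\circ+1}>(1+\tau)\cE^*$.
\end{proof}

\section{Proofs for Section~\ref{sec:eb}}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
In this proof we set $\kappa:=\check\kappa$, $g_k:=(\xi_1\cL)\vee\ccE_k$ and
\[
 \cE_k:=\frac{\ccE_k}{2\brho},\qquad
 F_k:=V_k(\check Q_k,\check\psi_k)-\frac{\lambda}{\brho}\ell^\star,\qquad
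 R_k:=\frac{\check Q_kg_k}{2\brho}\ge\cE_k\ge0.
\]
The rescaling does not change $k^\dag$ or $\bar k$. We claim that
\begin{equation}\label{eq:ebmoments}
 \E e^{\xi_2(F_k-\kappa\cE_k)}\le1,\qquad \E e^{R_k-F_k}\le2,\qquad \E e^{-F_k}\le e^{-\cE_k}.
\end{equation}
These are the only probabilistic inputs to Appendices~\ref{app:main} and~\ref{app:index}. Those proofs, with $\xi_1\cL_+/(2\brho)$ in place of $\xi_1\cL_+$, therefore give the theorem once the claim is checked.

Minimality, $\Upsilon_k\ge0$ and Assumption~\ref{as:eb} give $F_k\le(\lambda/\brho)Q_k^*\dl+2\xi_5\ccE_k$. By Jensen's inequality and Assumptions~\ref{as:loss} and~\ref{as:eb},
\[
 \E e^{\xi_2F_k}\le e^{2\xi_2\xi_5\ccE_k}\big(Q_k^*\E e^{\lambda\xi_2\dl}\big)^{1/\brho}
 \le e^{(2\xi_2+1/\brho)\xi_5\ccE_k}=e^{\xi_2\kappa\cE_k},
\]
which is the first bound in \eqref{eq:ebmoments}.

For the other two we use the change of prior from the proof of Lemma~C.1 of \citet{ohn2026}. Let $g\ge0$ be nonrandom. The computation \eqref{eq:jensen} holds for each sample, so it applies to the prior $\Pi_{k,\check\psi_k}$. Pass to a point of $\Psi_k^\bullet$ that covers $\check\psi_k$, using H\"older's inequality with exponents $1+\rho$ and $\brho$. This gives
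\[
 e^{\check Q_kg/\brho-F_k}\le\Pi_{k,\check\psi_k}e^{(g-\lambda\dl)/\brho}
 \le e^{\rho r_k/(1+\rho)}\sum_{\psi\in\Psi_k^\bullet}\big(\Pi_{k,\psi}e^{g-\lambda\dl}\big)^{1/\brho}.
\]
By the concavity of $x^{1/\brho}$ and Assumptions~\ref{as:loss} and~\ref{as:cover},
\[
 \E e^{\check Q_kg/\brho-F_k}\le e^{\cE_k}\sup_{\psi\in\Psi_k}\big(\Pi_{k,\psi}e^{g-\xi_1\cL}\big)^{1/\brho}.
\]
For $g=0$ the right side equals $e^{-\cE_k}$. For $g=g_k$ it is at most $2e^{\cE_k}$, and so $\E e^{R_k-F_k}\le e^{-\cE_k}\E e^{2R_k-F_k}\le2$. This proves \eqref{eq:ebmoments}.
\end{proof}

\end{document}
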